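# Switching sets of the moments system of weakly noisy networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider networks of self-damped nodes with weak, nondegenerate additive noise, described by their moment equations truncated at an arbitrary order. We determine all sets of moments whose pinning steers these equations to any target with fluctuations of the size of the noise, for all (possibly time-dependent) dynamics on a given graph. The pinned means must form a feedback vertex set. The free higher moments must split into blocks from a short list, which corresponds to symmetric and exterior powers of the Jacobian. For the covariances of a strongly connected network of scalar nodes, exactly three options remain: pin none, break every feedback loop among them, or, on a chain, pin precisely the variances. Pinning an additional moment to its correct value can therefore destroy control. For covariances on connected reciprocal graphs of minimum degree at least three, the same classification holds if only autonomous networks and fixed point targets are admitted.

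## I. Introduction

Noisy dynamical networks are used to model neural populations, gene regulation and many engineered systems. Their metastable states are often distinguished by fluctuation patterns as well as by mean activities. This makes the statistical moments natural quantities to control.

Without noise, the relation between graph and pinning control is known exactly. Fiedler, Mochizuki, Kurosawa and Saito [1] showed that a set of nodes determines the long-time behavior of all dissipative networks with self-damping on a graph if and only if it is a feedback vertex set (FVS), that is, it meets every directed cycle. See [2] for applications. Bielievtsov, Ladenbauer and Obermayer [3] carried the sufficiency over to the weak-noise equations for means and covariances. Given an FVS $K$, they pin the means in $K$ and every covariance that involves a node of $K$.

Here we ask which sets of moments can serve this purpose. One might expect the answer to be the FVSs of the graph of the moment equations. However, all these equations are built from one vector field, and a target with small fluctuations is itself stable. Both facts change the answer.

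We give a necessary and sufficient condition for every graph and every truncation order, under weak nondegenerate noise and with time-dependent dynamics allowed as in [3]. It implies that the covariance pins of [3] can all be removed, although removing only some of them can destroy control.

Section II introduces the moment equations and their graphs, and Sec. III states the classification. Section IV specializes it to covariances and treats fixed point targets. Two examples follow in Secs. V and VI, and limitations are discussed in Sec. VII. The main proofs are in the Appendix.

Several ingredients are known. Clamping a variable of a stable linear system can destabilize it; see [4] for stochastic models. Symmetric powers and additive compounds are Lie algebra representations that inherit stability [5,6], and Lie algebras are an established tool for time-varying stability [7]. The absence of signs in compounds of tridiagonal matrices is classical [8,9], and Mallory, Raz, Tamon and Zaslavsky [10] found all graphs on which these signs can be removed. Our main step is a converse: a block of free moments that always inherits stability must carry a representation. Howe's list of multiplicity-free representations [11] then allows us to identify the blocks.

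## II. Network model and the moments system

Let $\Gamma$ be a directed graph without self-loops on $I=\{1,\dots,N\}$, and let $I_i$ be the set of nodes $j$ with an edge $j\to i$. We consider

$$\dot x_i=f_i(t,x_i,x_{I_i})+\sigma\sqrt{Q_{ii}}\,\eta_i(t),\qquad t\ge0,\tag{1}$$

with independent white noises $\eta_i$, a positive definite diagonal matrix $Q$ and intensity $\sigma>0$. Nodes are scalar, except in Proposition III.2. We fix an order $r\ge2$ and call $f$ *admissible* if the following two assumptions hold.

**Assumption II.1.** Regularity: $f$ and its $x$-derivatives up to order $r+1$ are continuous, and the derivatives of orders $1,\dots,r+1$ are bounded.

**Assumption II.2.** Decay condition: there is $a>0$ with $\partial f_i/\partial x_i\le-a$ for all $i,t,x$.

Dissipativity is not needed. All our counterexamples are dissipative, so requiring it would not change the results.

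Let $\mu=\langle x\rangle$ and $m_\alpha=\langle(x-\mu)^\alpha\rangle$ for multi-indices $\alpha\in\mathbb N_0^I$. Thus $m_0=1$ and $m_{e_i}=0$ for the unit vectors $e_i$. Expanding $f$ about $\mu$ to order $r$ and setting $m_\alpha=0$ for $|\alpha|>r$ gives the *moments system* (MS)

$$\begin{aligned}
\dot\mu_i&=\sum_{|\beta|\le r}\frac{\partial^\beta f_i}{\beta!}\,m_\beta,\\
\dot m_\alpha&=\sum_i\alpha_i\sum_{1\le|\beta|\le r}\frac{\partial^\beta f_i}{\beta!}\,(m_{\alpha-e_i+\beta}-m_{\alpha-e_i}m_\beta)
+\frac{\sigma^2}{2}\sum_{i,j}Q_{ij}\alpha_i(\alpha_j-\delta_{ij})\,m_{\alpha-e_i-e_j}.
\end{aligned}\tag{2}$$

Derivatives are evaluated at $(t,\mu)$. Write $C_{ij}=m_{e_i+e_j}$ and $A=\nabla f(t,\mu)$. For $r=2$, Eq. (2) is the system of [3,12],

$$\dot\mu=f+\tfrac12\nabla\nabla f\cdot C,\qquad \dot C=AC+CA^T+\sigma^2Q.$$

We rescale by $z_\alpha=\sigma^{-|\alpha|}m_\alpha$. Let $\Delta_k=\{\alpha:|\alpha|=k\}$, $z_k=(z_\alpha)_{\alpha\in\Delta_k}$ and $z=(z_2,\dots,z_r)$. Then

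$$\dot\mu=f(t,\mu)+\sigma^2G_1,\qquad \dot z_k=L_k(A)z_k+N_kz_{k-2}+\sigma G_k,\tag{3}$$

where the $N_k$ are constant matrices and

$$[L_k(A)z_k]_\alpha=\sum_{i,j}\alpha_iA_{ij}\,z_{\alpha-e_i+e_j}.\tag{4}$$

Each $G_k$ is a polynomial in $(z,\sigma)$ whose coefficients are linear in the derivatives of $f$ of orders $2,\dots,r$. For $\sigma\le1$ and bounded $z$, it is therefore bounded and Lipschitz in $(\mu,z)$, uniformly in $t$. It vanishes wherever $f$ is locally affine in $x$.

The matrix $L_k(A)$ governs the monomials $y^\alpha$, $|\alpha|=k$, along solutions of $\dot y=Ay$. It is the $k$th symmetric power representation [5,6]. We denote its principal submatrix on $X\subseteq\Delta_k$ by $L_X(A)$.

It helps to view $\alpha$ as a configuration with $\alpha_i$ tokens on node $i$. The *moment graph* $\Gamma^{(k)}$ has vertex set $\Delta_k$, and its edges move one token along one edge of $\Gamma$. These edges are the off-diagonal couplings in Eq. (4). Indeed, for a matrix unit $E_{ij}$ with $i\ne j$ and the standard basis vectors $v_\gamma$,

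$$L_k(E_{ij})v_\gamma=(\gamma_i+1)\,v_{\gamma+e_i-e_j}\quad\text{if }\gamma_j\ge1,\tag{5}$$

and the result is zero if $\gamma_j=0$.

## III. Identifying all switching sets

We first make the weak-noise regime precise. All vector norms are Euclidean.

**Definition III.1.** An *$R$-target* is a solution $(\mu^*,z^*)$ of the MS on $[0,\infty)$ such that $C^*(t)$ is positive semidefinite and $|z^*(t)|\le R$ for all $t$.

For example, by the implicit function theorem, every linearly stable fixed point of an autonomous $f$ gives a constant $R$-target for some $R$ and all small $\sigma$.

A *pinning set* $P=(K,P_2,\dots,P_r)$ consists of $K\subseteq I$ and $P_k\subseteq\Delta_k$. In the *pinned system*, the variables $\mu_i$ for $i\in K$ and $z_\alpha$ for $\alpha\in P_k$ equal their target values at all times. All other variables obey Eq. (3). We write $F_k=\Delta_k\setminus P_k$ for the free moments of order $k$.

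**Definition III.2.** $P$ is a *switching set* of $\Gamma$ if, for every admissible $f$, every $Q$ and every $R>0$, there is $\sigma_0>0$ with the following property. For $0<\sigma<\sigma_0$ and every $R$-target, each solution of the pinned system with

$$|\mu(0)-\mu^*(0)|\le R,\qquad |z(0)|\le R$$

exists for all $t\ge0$ and satisfies $\mu-\mu^*\to0$ and $z-z^*\to0$.

Since $R$ is arbitrary, this includes switching between distant states.

Below, $B$ runs over the strongly connected components of $\Gamma$. Let $\Delta_\ell(B)$ be the set of configurations of $\ell$ tokens on $B$, and let $H_\ell(B)$ be the subset with at most one token per node. The *underlying graph* of $B$ is the simple undirected graph obtained by forgetting directions.

**Definition III.3.** A set $X\subseteq\Delta_k$ is *regular* if it is a product $\prod_BX_B$ in which each factor $X_B\subseteq\mathbb N_0^B$ is of one of the following types:

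- **(a)** a single configuration;
- **(b)** $\Delta_\ell(B)$ with $\ell\ge1$;
- **(c)** $H_\ell(B)$ with $2\le\ell\le|B|-1$, where the underlying graph of $B$ is a path, or is a cycle and $\ell$ is odd, or is bipartite and $\ell=|B|-1$.

Our main result is the following.

**Proposition III.1.** *A pinning set $P$ is a switching set of $\Gamma$ if and only if*

1. *$K$ is an FVS of $\Gamma$, and*
2. *for each $k=2,\dots,r$, every strongly connected component of the subgraph of $\Gamma^{(k)}$ induced by $F_k$ is regular.*

*In that case the convergence in Definition III.2 is exponential for sufficiently small $\sigma$.*

The prescription of [3] pins every moment that involves a node of $K$. The free moments then induce an acyclic graph, so only type (a) occurs. At the other extreme, if all $P_k$ are empty, only types (a) and (b) occur. Thus pinning the means of an FVS is already sufficient, at every order $r$.

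The result extends to nodes of dimensions $d_i\ge1$. In that setting $Q$ is block diagonal and positive definite, and the decay condition bounds the symmetric part of $\nabla_{x_i}f_i$ above by $-a$. Moments are pinned in blocks as in [3]: the index $\alpha$ stands for all moments with $\alpha_i$ factors from node $i$.

**Proposition III.2.** *Proposition III.1 holds for vector-valued nodes and blockwise pinning, with type (c) allowed only if $d_i=1$ for all $i\in B$.*

## IV. Pinning covariances

We now take $r=2$ and count $C_{ij}=C_{ji}$ as one moment. A *chain* is a path on $N\ge3$ nodes with all its edges present in both directions.

**Proposition IV.1.** *Let $\Gamma$ be strongly connected. Then $(K,P_2)$ is a switching set if and only if $K$ is an FVS of $\Gamma$ and one of the following holds:*

1. *$P_2$ is empty;*
2. *$P_2$ is an FVS of $\Gamma^{(2)}$;*
3. *$\Gamma$ is a chain and $P_2$ consists of exactly the $N$ variances.*

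*In the second case $|P_2|\ge N\tau/2$, where $\tau$ is the minimum size of an FVS of $\Gamma$.*

*Proof.* If all free components are single points, then $P_2$ is an FVS. A component of type (b) means that $P_2$ is empty. Type (c) with $\ell=2$ requires a path, because a connected bipartite graph on three nodes is also a path. Strong connectivity then makes $\Gamma$ a chain. On a chain, $H_2(I)$ is strongly connected and each variance is joined to it in both directions. So $H_2(I)$ is a free component exactly when $P_2$ is the set of variances.

For the bound, each row $\{e_l+e_i:i\in I\}$ carries a copy of $\Gamma$ and must contain at least $\tau$ pinned moments. Each moment lies in at most two rows. ∎

Hence, on a strongly connected graph other than a chain, no set with $0<|P_2|<N\tau/2$ is a switching set.

The counterexamples behind the second condition of Proposition III.1 are periodically driven. On a large class of graphs, driving can be avoided. Call $\Gamma$ *reciprocal* if each edge is present in both directions. The two coupling strengths may differ in size and sign.

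**Proposition IV.2.** *Let $\Gamma$ be connected and reciprocal, and let every node have at least three neighbors. If $(K,P_2)$ is not a switching set, then the property in Definition III.2 already fails for an autonomous admissible network and a constant target.*

## V. Example 1: Hopfield chain

Consider the chain $1\leftrightarrow2\leftrightarrow3$ with $r=2$ and

$$f(x)=-x+2M\tanh x,\qquad M=\begin{pmatrix}0&1&0\\-1&0&1\\0&1&0\end{pmatrix}.$$

Since $M^3=0$, all eigenvalues of $A=\nabla f(0)$ equal $-1$. We take the target $\mu^*=0$ with its stationary covariance and pin $\mu_2$. The second derivatives of $f$ vanish at the origin. If $\mu(0)=0$, the mean therefore stays zero, and the covariance error obeys $\dot w=L_{F_2}(A)w$ exactly.

With no covariance pinned, all eigenvalues of this system equal $-2$.

Now also pin $C_{11}$ to its target value. The characteristic polynomial of $L_{F_2}(M)$ is $s(s^4-2s^2+6)$, and the eigenvalues of $L_{F_2}(A)$ are $-2+2s$ at its roots. Their largest real part is

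$$-2+\sqrt{2+2\sqrt6}\approx0.63>0.$$

The additional pin makes the target unstable.

Finally, pin $C_{22}$ and $C_{33}$ as well. Then $L_{F_2}(A)$ is the second additive compound of $A$, and all eigenvalues return to $-2$. Along these three nested pinning sets, control succeeds, fails and succeeds again.

## VI. Example 2: ring network

For the directed ring $i\to i+1 \pmod N$ with $N\ge3$, we have $\tau=1$. The prescription of [3] pins $N$ distinct covariances.

Every edge of $\Gamma^{(2)}$ raises the index sum $i+j$ by one modulo $N$. Thus the $\lceil N/2\rceil$ covariances with $i+j\equiv1$ meet every cycle, and by Proposition IV.1 no smaller nonempty choice works. For the four-node ring discussed in [3], it suffices to pin one mean together with $C_{14}$ and $C_{23}$. A full row and column are not needed to break the covariance loops.

At order $k$ with $2\le k\le N-1$, suppose we pin exactly the moments that contain a repeated node. The free set is $H_k(I)$, which is strongly connected [13]. It satisfies the condition of Proposition III.1 precisely when $k$ is odd. So pinning just the variances of a ring is not allowed, whereas the corresponding choice for third moments is allowed when $N\ge4$.

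## VII. Discussion and Conclusion

We have determined all switching sets of the weak-noise moments system from the graph alone. In the deterministic theory, every superset of a switching set is again one. This fails for moments, because a block of free moments can rely on the stability of the target, and pinning part of the block can remove that stability.

Like the proposition of [3], our results concern the MS. This system is exact for linear networks. For nonlinear networks it is an approximation and does not describe rare escapes from metastable states. Nondegenerate noise is used to deduce the stability of a target from the size of its fluctuations.

Within the MS, the means can be pinned by deterministic additive inputs at the nodes of $K$, since such inputs cancel from the equations for the central moments. This is consistent with the failure of the open-loop controller reported in [3]. That controller overwrites the node states and forces their covariances with the other nodes to zero, so these covariances are not left free. We have not constructed physical controllers for arbitrary pinning sets.

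Finally, necessity refers to all admissible dynamics on a graph, as in [1]. A particular network may allow further pinning sets. Beyond the case in Proposition IV.2, we have not classified the sets that work when only autonomous networks and constant targets are admitted.

## Appendix: Proofs of Propositions III.1, III.2 and IV.2

We use elementary representation theory and three published facts.

**(F1)** [14] If a set of real matrices generates the Lie algebra $\mathfrak g$, then every element of the connected matrix Lie group with Lie algebra $\mathfrak g$ is a finite product of exponentials of real multiples of these matrices.

**(F2)** [11, Theorem 4.6.3] A nontrivial finite-dimensional irreducible $\mathfrak{sl}_n(\mathbb C)$-module with one-dimensional weight spaces is a symmetric power of $\mathbb C^n$, the dual of such a power, or an exterior power of $\mathbb C^n$.

For the third fact, order the nodes of $B$. The exterior power representation, or additive compound, $A^{[\ell]}$ has the same entries as $L_{H_\ell(B)}(A)$ up to sign. A token move between $i$ and $j$ carries the sign $(-1)^p$, where $p$ counts the tokens strictly between $i$ and $j$.

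**(F3)** [10, Theorem 1] For a connected graph on $n$ vertices and $2\le\ell\le n-1$, the signs of all moves along its edges can be removed by conjugation with a diagonal $\pm1$ matrix exactly in the cases listed under type (c).

We call a linear system *uniformly stable* if its propagator from time $s$ to time $t\ge s$ has norm at most $be^{-2\lambda(t-s)}$. Here $b\ge1$ and $\lambda>0$ must be independent of $\sigma$, the target and the initial state. By variation of constants, a block triangular system with uniformly bounded coefficients is uniformly stable if its diagonal blocks are.

We begin with three auxiliary propositions.

**Proposition A.1.** *Fix $f,Q,R$. For small $\sigma$, the system $\dot y=A^*(t)y$ with $A^*=\nabla f(t,\mu^*)$ is uniformly stable for all $R$-targets.*

*Proof.* The matrix $Z=C^*/\sigma^2$ satisfies $0\le Z\le2R$ and

$$\dot Z=A^*Z+ZA^{*T}+Q+\sigma G_2,$$

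where $G_2$ is read as a symmetric matrix. For small $\sigma$ we have $Q+\sigma G_2\ge q$ with a fixed $q>0$.

Let $\Phi$ be the propagator of $A^*$. Fix $t$ and a unit vector $\xi$, and put $y(s)=\Phi(t,s)^T\xi$ and $V(s)=y(s)^TZ(s)y(s)$. Then

$$V'\ge q|y|^2\ge \frac{q}{2R}V,\qquad\text{so}\qquad 0\le V(s)\le2Re^{-q(t-s)/(2R)}.$$

With $\Lambda=\sup\|\nabla f\|$ and $s\le t-1$,

$$qe^{-2\Lambda}|y(s)|^2\le q\int_s^{s+1}|y|^2\le V(s+1).$$

For $t-s\le1$ we have $|y(s)|\le e^\Lambda$. These bounds prove the claim. ∎

A *test system* is a smooth periodic matrix function $A(t)$ with a constant negative diagonal, with off-diagonal entries supported on the edges of $\Gamma$, and with all Floquet multipliers in the open unit disc. We say that $X\subseteq\Delta_k$ *passes* if $L_X(A(t))$ has no multiplier of modulus greater than one for any test system.

Let $\mathcal E$ be the set of edges that lie within strongly connected components of $\Gamma$, and let $\mathfrak s=\bigoplus_B\mathfrak{sl}(\mathbb R^B)$. Taking commutators along directed paths shows that the matrices $E_{ij}$ with $(j\to i)\in\mathcal E$ generate $\mathfrak s$.

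If $X$ induces a strongly connected subgraph of $\Gamma^{(k)}$, then all its token moves use edges of $\mathcal E$. Consequently the number of tokens in each $B$ is constant on $X$.

**Proposition A.2.** *Let $X$ be strongly connected and pass. Then there is a representation $\pi$ of $\mathfrak s$ on $\mathbb R^X$ with $\pi(E_{ij})=L_X(E_{ij})$ for all $(j\to i)\in\mathcal E$. It maps diagonal matrices to diagonal matrices.*

*Proof.* Let $\mathfrak g\subseteq\mathfrak s\oplus\mathfrak{gl}(\mathbb R^X)$ be the Lie algebra generated by the pairs $(E_{ij},L_X(E_{ij}))$ with $(j\to i)\in\mathcal E$. Its first projection is onto $\mathfrak s$. We show that

$$\mathfrak n=\{Y:(0,Y)\in\mathfrak g\}$$

is zero, so that $\mathfrak g$ is the graph of a representation.

*Step 1: every $Y\in\mathfrak n$ has purely imaginary spectrum.* By (F1), the pair $(\mathbb 1,e^Y)$ is a product of factors

$$\big(e^{c_pE_p},\,e^{c_pL_X(E_p)}\big),\qquad p=1,\dots,T,$$

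ordered from right to left, where each $E_p$ is one of the generating matrix units. Let $\chi$ be a smooth function of period one that vanishes near the integers and has integral one over a period. For $\varepsilon>0$, define a $T$-periodic matrix by

$$A(t)=-\varepsilon\mathbb 1+c_p\chi(t)E_p,\qquad p-1\le t\le p.$$

Its monodromy is $e^{-\varepsilon T}\mathbb 1$, so it is a test system. The monodromy of $L_X(A(t))$ is $e^{-k\varepsilon T}e^Y$. Since $X$ passes and $\varepsilon$ is arbitrary, $Y$ has no eigenvalue with positive real part. The same holds for $-Y$.

*Step 2: every $Y\in\mathfrak n$ is nilpotent.* Give $E_{ij}$ the degree $e_i-e_j\in\mathbb Z^I$, and give the matrix unit that sends $v_\gamma$ to $v_\alpha$ the degree $\alpha-\gamma$. By Eq. (5), the generators of $\mathfrak g$ are homogeneous. Hence $\mathfrak g$ and $\mathfrak n$ are spanned by homogeneous elements.

A homogeneous $Y\in\mathfrak n$ of nonzero degree is nilpotent. One of degree zero is real and diagonal, so it vanishes by Step 1. Thus the quadratic form $\operatorname{tr}Y^2$ vanishes on a spanning set of $\mathfrak n$. By Step 1 this form is negative semidefinite, so it vanishes identically. A matrix with imaginary spectrum and $\operatorname{tr}Y^2=0$ is nilpotent.

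*Step 3: $\mathfrak n=0$.* By Engel's theorem, the common kernel $\mathcal U$ of $\mathfrak n$ is nonzero. The kernel of a homogeneous matrix is spanned by basis vectors, so the same is true of $\mathcal U$. Moreover $[L_X(E_{ij}),\mathfrak n]\subseteq\mathfrak n$ for $(j\to i)\in\mathcal E$, so $\mathcal U$ is invariant under these $L_X(E_{ij})$. Equation (5) and strong connectivity give $\mathcal U=\mathbb R^X$.

Finally, $\pi$ preserves degrees because its graph $\mathfrak g$ is graded. It therefore maps diagonal matrices to diagonal matrices. ∎

**Proposition A.3.** *A strongly connected set $X$ that passes is regular.*

*Proof.* Take $\pi$ from Proposition A.2. For diagonal $D\in\mathfrak s$, the matrix $\pi(D)$ is diagonal and

$$[\pi(D),\pi(E_{ij})]=(D_{ii}-D_{jj})\,\pi(E_{ij}).$$

Since $X$ is connected, it follows that

$$\pi(D)v_\alpha=\Big(\sum_i\alpha_iD_{ii}-c(D)\Big)v_\alpha$$

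for a linear functional $c$ independent of $\alpha$. The number of tokens in each $B$ is fixed, so the restriction of this weight to $\mathfrak{sl}(\mathbb R^B)$ determines the restriction $\alpha_B$. In particular, the weights are distinct.

Every submodule of $\mathbb C^X$ is therefore spanned by basis vectors, and strong connectivity makes $\mathbb C^X$ irreducible. Hence $\mathbb C^X\cong\bigotimes_BV_B$, where $V_B$ is an irreducible $\mathfrak{sl}(\mathbb C^B)$-module with one-dimensional weight spaces. Its set of weights is a product, so $X=\prod_BX_B$. Each $X_B$ is strongly connected. Fixing the tokens outside $B$ realizes $V_B$ on $\mathbb C^{X_B}$, with the edges of $B$ acting by Eq. (5) restricted to $X_B$.

Fix $B$ with $|X_B|>1$ and put $n=|B|\ge2$. By (F2), $V_B$ is isomorphic to one of three standard modules. Matching weights shows that $X_B$ is a translate of $\Delta_\ell(B)$, $H_\ell(B)$ or $-\Delta_\ell(B)$ by an integer vector $\beta$. The isomorphism is diagonal in the weight bases. Therefore *the product of the coefficients along any closed walk is the same in $X_B$ and in the standard module*.

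*Symmetric power.* Here $X_B=\beta+\Delta_\ell(B)$ with $\ell\ge1$ and $\beta\ge0$. Take a directed cycle in $B$ with node set $S$, and take $\kappa\in\Delta_{\ell-1}(B)$. The closed walk through the states $\beta+\kappa+e_i$, $i\in S$, gives

$$\prod_{i\in S}(\beta_i+\kappa_i+1)=\prod_{i\in S}(\kappa_i+1).$$

Thus $\beta$ vanishes on $S$. Every node of $B$ lies on a cycle, so $\beta=0$ and the factor has type (b).

*Exterior power, $2\le\ell\le n-1$.* Here $X_B=\beta+H_\ell(B)$ with $\beta\ge0$. A move into node $i$ has coefficient $\beta_i+1$ in $X_B$ and coefficient $\pm1$ in the standard module. Every node is entered by some move, and every move lies on a closed walk. Hence $\beta=0$.

The diagonal isomorphism now changes only by a sign along each move. After normalization it is a diagonal $\pm1$ matrix that removes all signs along the edges of $B$. By (F3), the factor has type (c).

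*Dual symmetric power.* If $\ell=1$ or $n=2$, this module has already been covered. Otherwise $\ell\ge2$, $n\ge3$ and $X_B=\beta-\Delta_\ell(B)$, with all $\beta_i\ge\ell$. In the standard module $E_{ij}$ acts as $-L_\ell(E_{ij})^T$, which sends $v_\gamma$ to $-\gamma_iv_{\gamma-e_i+e_j}$. With $S$ and $\kappa$ as above, the closed walk through the states $\beta-\kappa-e_i$ gives, in absolute value,

$$\prod_{i\in S}(\beta_i-\kappa_i)=\prod_{i\in S}(\kappa_i+1).$$

Choose $\kappa=(\ell-1)e_l$. For $l\in S$ we obtain $\ell^{|S|-1}\le\ell$, so $|S|=2$. Since $n\ge3$, we may then choose $l\notin S$, which gives $\ell^2\le1$. This case is impossible. ∎

### Proof of Proposition III.1

*Necessity of condition 1.* Suppose a directed cycle with node set $S$ avoids $K$. Let $g$ be smooth and odd, with $g=1$ on $[1/2,\infty)$. Put $f_i=-x_i+g(x_j)$ for each edge $j\to i$ of the cycle, and $f_i=-x_i$ for $i\notin S$.

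Let $\mu^*$ be the indicator vector of $S$. At both $\mu^*$ and $-\mu^*$, the field $f$ vanishes and is locally affine with Jacobian $-\mathbb 1$. Let $z^*$ be the moments of the centered Gaussian with covariance $Q/2$. Then $(\mu^*,z^*)$ and $(-\mu^*,z^*)$ are equilibria of the MS for every $\sigma$. They agree on all pinned variables, so $P$ is not a switching set.

*Necessity of condition 2.* Suppose a free component $X$ of order $k$ is not regular. By Proposition A.3, there is a test system $A(t)$ for which $L_X(A(t))$ has a multiplier of modulus greater than one. The same is true of $L_{F_k}(A(t))$, which is block triangular with $L_X(A(t))$ as a diagonal block.

Take the admissible field $f=A(t)x$. All $G_j$ vanish, so Eq. (3) is independent of $\sigma$. The moments of the process started from $\mathcal N(0,\sigma^2\mathbb 1)$ form a target with bounded $z^*$. Perturb only the free initial moments of order $k$. The lower orders stay on target, and the error of order $k$ obeys $\dot w=L_{F_k}(A(t))w$. This equation has unbounded solutions with arbitrarily small initial values. Hence $P$ is not a switching set.

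*Sufficiency.* Fix $f,Q,R$, and let $\sigma\le1$ be small enough for Proposition A.1. The matrix $A^*$ is block triangular with respect to the components $B$. The diagonal blocks $\Phi_B$ of its propagator are the propagators of $A^*_{BB}$, so these systems are uniformly stable.

For regular $X$, the propagator of $L_X(A^*)$ is a tensor product with one factor for each $B$:

- For type (a) with $X_B=\{\beta\}$, the factor is $\exp\int_s^t\sum_i\beta_iA^*_{ii}\le e^{-a|\beta|(t-s)}$.
- For type (b), it is the $\ell$th symmetric power of $\Phi_B$.
- For type (c), it is the $\ell$th exterior power of $\Phi_B$, conjugated by the constant sign matrix from (F3).

At least one $B$ contains a token. Thus $L_X(A^*)$ is uniformly stable, and by block triangularity so is every $L_{F_k}(A^*)$.

Let $u$ and $w$ be the free components of $\mu-\mu^*$ and $z-z^*$. The pinned components of these differences are zero. Subtracting the target equations gives

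$$\dot u=\bar A(t)u+\rho_1,\qquad \dot w=\mathcal L(t)w+\rho_2.\tag{A1}$$

Here $\bar A$ is the principal submatrix on $I\setminus K$ of $\int_0^1\nabla f(t,\mu^*+\theta(\mu-\mu^*))\,d\theta$. Since $K$ is an FVS, $\bar A$ is triangular in a fixed ordering of the nodes, with diagonal entries at most $-a$. This is the argument of [1]. The matrix $\mathcal L$ is block triangular in the order $k$, with diagonal blocks $L_{F_k}(A^*)$ and off-diagonal blocks taken from the $N_k$. Both linear systems are uniformly stable, say with common constants $b,\lambda$.

The remainders $\rho_1$ and $\rho_2$ are the free components of $\sigma^2(G_1-G_1^*)$ and of $L_k(A-A^*)z_k+\sigma(G_k-G_k^*)$, respectively. For any $W>0$, as long as $|w|\le W$, they satisfy

$$|\rho_1|\le\sigma c_W(|u|+|w|),\qquad |\rho_2|\le c|u|(R+|w|)+\sigma c_W(|u|+|w|),$$

where $c$ does not depend on $W$. Set

$$U=bR+1,\qquad W=1+\Big(2bR+\frac{bcUR}{\lambda}+1\Big)e^{bcU/\lambda},$$

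and require $\sigma bc_W(U+W)<\lambda$. We claim that

$$|u(t)|\le Ue^{-\lambda t},\qquad |w(t)|\le We^{-\lambda t}.\tag{A2}$$

Both inequalities are strict at $t=0$. Suppose they hold on $[0,T]$. On this interval, variation of constants in Eq. (A1) gives

$$e^{\lambda t}|u(t)|\le bR+\frac{\sigma bc_W(U+W)}{\lambda}<U.$$

For $\varphi(t)=e^{\lambda t}|w(t)|$ it gives

$$\varphi(t)\le2bR+\frac{bcUR}{\lambda}+1+bcU\int_0^te^{-\lambda s}\varphi(s)\,ds.$$

Gronwall's inequality yields $\varphi\le W-1$. Hence equality in Eq. (A2) is never reached. The solution exists for all times and converges exponentially. ∎

### Proof of Proposition III.2

The sufficiency proof needs two changes. The matrix $\bar A$ is now block triangular, and its diagonal blocks have symmetric part at most $-a$. A factor of type (a) is now a tensor product of symmetric powers of the propagators of the blocks $A^*_{ii}$. These propagators decay by the decay condition, so the remaining argument applies.

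For necessity, let $\tilde\Gamma$ be the graph on the individual coordinates in which every coordinate of $j$ points to every coordinate of $i$ whenever $j\to i$. Scalar admissible networks on $\tilde\Gamma$ are admissible vector networks on $\Gamma$. So a blockwise switching set lifts to a switching set of $\tilde\Gamma$, and Proposition III.1 applies to the lift. In particular, $K$ is an FVS.

Let $X$ be a free component for $\Gamma$. Embed it in the lifted free graph by placing every token on the first coordinate of its node. Let $Y$ be the lifted free component that contains this copy. The projection of $Y$ is free, strongly connected and contains $X$, so it equals $X$.

The set $Y$ is regular. If $|B|=1$, the tokens on $B$ cannot move within $Y$. If $|B|\ge2$, the coordinates of $B$ form one component $\tilde B$ of $\tilde\Gamma$, and factors of types (a) and (b) project to factors of the same types.

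Suppose the factor is $H_\ell(\tilde B)$ with $\ell\ge2$, and $d_i\ge2$ for some $i\in B$. Then some $\alpha\in X$ has $\alpha_i\ge2$. Its embedded copy lies in $Y$ and has two tokens on one coordinate, a contradiction. Hence type (c) occurs only if all nodes of $B$ are scalar. ∎

### Proof of Proposition IV.2

If $K$ is not an FVS, the counterexample above is already autonomous. By Proposition IV.1, it remains to treat the case where $F=F_2$ contains two adjacent moments and $F\ne\Delta_2$. In this proof $i,j,k,l,m$ denote nodes, and $ij$ stands for $e_i+e_j$.

A *test matrix* is a constant matrix $A$ with nonpositive diagonal, off-diagonal entries supported on $\Gamma$, and no eigenvalue with positive real part. If $L_F(A)$ has an eigenvalue with positive real part, then $f=(A-\varepsilon\mathbb 1)x$ with small $\varepsilon>0$ and its stationary moments give the required counterexample. We assume that this never happens and show that $F=\Delta_2$.

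A *wedge* is a path $i-j-k$ on three distinct nodes. We use matrices supported on its two edges and three diagonal entries, and write $p=A_{ij}A_{ji}$ and $q=A_{jk}A_{kj}$. Unless stated otherwise, the diagonal is zero and $p=-q=1$. Such a matrix is nilpotent, as is the one with $p=-q=-1$.

*Rule 1. If $l$ is outside the wedge and $li,lj\in F$, then $lk\in F$.* Otherwise $\{li,lj\}$ is a diagonal block of $L_F(A)$ with eigenvalues $\pm1$.

Call a wedge *active* if $F$ contains two of its six second moments that differ by a move along one of its edges.

*Rule 2. In an active wedge, $ij,ik,jk\in F$. Moreover, either all three variances are pinned, or $ii,kk\in F$.*

To prove this, let $X$ be a nontrivial connected component of the free moments among the six, under moves along the wedge. The products of opposite matrix entries are

- $2p$ on $ii\sim ij$ and on $ij\sim jj$;
- $2q$ on $kk\sim jk$ and on $jk\sim jj$;
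- $p$ on $ik\sim jk$, and $q$ on $ik\sim ij$.

Write their sum over the edges of $X$ as $n_pp+n_qq$. With zero diagonal, $L_X(A)$ has trace zero, so our assumption forces its spectrum to be imaginary. Thus

$$\operatorname{tr}L_X(A)^2=2(n_pp+n_qq)\le0\quad\text{for }p=-q=\pm1,$$

and $n_p=n_q>0$.

If $ij\notin X$, then $n_p\le1$ and $n_q$ is even, which is impossible. So $ij\in X$, and likewise $jk\in X$. Every other free moment of the wedge is adjacent to one of these and lies in $X$. The equality $n_p=n_q$ now says that $ii\in X$ exactly when $kk\in X$. Connectivity requires $jj\in X$ or $ik\in X$. Three of the six remaining possibilities violate Rule 2:

| $X$ | Test matrix | Characteristic polynomial of $L_X(A)$ |
|---|---|---|
| $\{ij,jj,ik,jk\}$ | $p=-q=1$ | $s^4+8$ |
| $\{ii,ij,jj,jk,kk\}$ | $p=-q=1$ | $s(s^4-12)$ |
| $\{ij,jj,jk\}$ | $p=-2$, $q=4$, diagonal $(-1,0,-2)$ | $s(s^2+3s-2)$ |

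In the last row, the wedge block of $A$ has characteristic polynomial $s^2(s+3)$, so $A$ is a test matrix. Each polynomial in the table has a root with positive real part. This proves Rule 2.

*An active wedge exists.* Take adjacent moments $li,lj\in F$, where $i$ and $j$ are neighbors. If $l\in\{i,j\}$, any wedge containing this edge is active. Otherwise, after possibly exchanging $i$ and $j$, a shortest path from $\{i,j\}$ to $l$ gives a simple path $i,j,\dots,l$. Repeated use of Rule 1 shows that its last three nodes form an active wedge.

*No active wedge has all its variances pinned.* Suppose $i-j-k$ does, and let $m$ be a third neighbor of $j$. Rule 1 gives $km,im\in F$. The wedge $i-j-m$ is then active, and Rule 2 gives $jm\in F$ and $mm\notin F$. The free moments on the star with center $j$ and leaves $i,k,m$ thus form the hexagon

$$ij\sim ik\sim jk\sim km\sim jm\sim im\sim ij.$$

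Choose $A$ on this star with zero diagonal and edge products $p,q,h$. The hexagon has characteristic polynomial

$$s^2\big(s^2-p-q-h\big)^2-4pqh.$$

For $(p,q,h)=(1,1,-2)$, the matrix $A$ is nilpotent and this polynomial is $s^6+8$. It has a root with positive real part, a contradiction.

Hence every active wedge $i-j-k$ has $ii,ij,ik,jk,kk\in F$. Any wedge that shares an edge with it is then active, and by connectivity all wedges are active. Every node is an end of some wedge, so all variances are free. All covariances between nodes at distance one or two are free as well. Rule 1, applied along shortest paths, extends this to all distances. Therefore $F=\Delta_2$. ∎

## References

[1] B. Fiedler, A. Mochizuki, G. Kurosawa and D. Saito, Dynamics and control at feedback vertex sets. I, J. Dyn. Differ. Equ. **25**, 563 (2013).

[2] J. G. T. Zañudo, G. Yang and R. Albert, Structure-based control of complex networks with nonlinear dynamics, Proc. Natl. Acad. Sci. USA **114**, 7234 (2017).

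[3] D. Bielievtsov, J. Ladenbauer and K. Obermayer, Controlling statistical moments of stochastic dynamical networks, arXiv:1512.01464.

[4] A. Sokol, Intervention in Ornstein–Uhlenbeck SDEs, arXiv:1308.2152.

[5] R. W. Brockett, Lie algebras and Lie groups in control theory, in *Geometric Methods in System Theory*, edited by D. Q. Mayne and R. W. Brockett (1973), p. 43.

[6] E. Bar-Shalom, A. Ovseevich and M. Margaliot, Guardian maps for continuous-time systems: A Lie-algebraic approach, arXiv:2509.17016.

[7] A. A. Agrachev and D. Liberzon, Lie-algebraic stability criteria for switched systems, SIAM J. Control Optim. **40**, 253 (2001).

[8] S. Karlin and J. McGregor, Coincidence probabilities, Pacific J. Math. **9**, 1141 (1959).

[9] B. Schwarz, Totally positive differential systems, Pacific J. Math. **32**, 203 (1970).

[10] D. Mallory, A. Raz, C. Tamon and T. Zaslavsky, Which exterior powers are balanced?, Electron. J. Combin. **20** (2013); arXiv:1301.0973.

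[11] R. Howe, Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond, in *The Schur Lectures (1992)*, Israel Math. Conf. Proc. **8**, 1 (1995).

[12] R. Rodriguez and H. C. Tuckwell, Statistical properties of stochastic nonlinear dynamical models of single spiking neurons and neural networks, Phys. Rev. E **54**, 5585 (1996).

[13] C. G. Fernandes, C. N. Lintzmayer, J. P. Peña, G. Santos, A. Trujillo-Negrete and J. Zamora, A study on token digraphs, arXiv:2410.20189.

[14] V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups, J. Differ. Equ. **12**, 313 (1972).
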